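# Maximal order theorems for continuations of Jarratt's step

Claude

*Autonomous unpublished manuscript*

**Abstract** Many methods for a simple zero of a real function $F$ begin as Jarratt's method does, by evaluating $F(x)$, $F'(x)$ and $F'(x-\frac23F(x)/F'(x))$, and then add further evaluations. We determine how high the order of such a method can be. Among deterministic methods without memory that use $n$ further adaptively chosen values of $F$ or its derivatives, the maximal order on infinitely differentiable functions is $4$ for $n=0$, $6$ for $n=1$, and $13\cdot2^{n-2}$ for $n\ge2$. In particular, Jarratt's step has no eighth-order extension with four evaluations in all, while five evaluations give order thirteen. These values come from an exact formula. It covers every first stage that contains $F(x)$ and $F'(x)$ and whose nodes differ from $x$ by fixed multiples of the Newton correction, on every Hölder class from a Lipschitz first derivative upward. Examples and an explicit thirteenth-order method are given.

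**Mathematics Subject Classification** 65H05 · 65Y20 · 41A05

## 1 Introduction

We consider the computation of a simple solution $x^*$ of
$$F(x)=0, \tag{1.1}$$
where $F$ is a real function on an open interval $D$. Jarratt's method [8] reaches order four from three values by the substeps
$$y=x-\frac23\frac{F(x)}{F'(x)},\qquad z=x-\frac{F(x)}{2F'(x)}-\frac{F(x)}{3F'(y)-F'(x)}. \tag{1.2}$$
It is a common first stage for longer methods. Adding $F(z)$ gives the sixth-order methods of [5, 10, 13], and twelfth-order modifications have also been proposed [9]. Argyros and George [1] study a continuation from [12], presented there as an eighth-order method:
$$x_+=z-F(z)/A, \tag{1.3}$$
where $A$ is the derivative at $z$ of the cubic that interpolates $F$ at $x,x,y,z$. They analyse its convergence on a ball under Lipschitz conditions on $F'$ alone.

This raises a question. *Once Jarratt's three values have been taken, what is the highest order that $n$ further evaluations can give, and how does it depend on the smoothness of $F$?*

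The known barriers do not answer it. Kung and Traub [11] conjectured that $N$ evaluations give order at most $2^{N-1}$. Woźniakowski [16] proved this for Hermite data, and Colbrook [6] recently proved it in general. Colbrook also has a refinement for evaluations made in groups, and Castro Marín [4] has one for methods in which every derivative node is also a function node. For a general continuation of (1.2), these results give the bound $2^{n+2}$. Brent [2] generalized Jarratt's method in another direction, using one function value and many derivative values.

We prove that on infinitely differentiable functions the exact values for $n=0,1,2,\dots$ are
$$4,\ 6,\ 13,\ 26,\ 52,\ \dots$$
So the known sixth-order methods cannot be improved in order, and the next evaluation more than doubles the order. Order thirteen is attained by following (1.2) with
$$v=z-\frac{2F(z)}{3F'(y)-F'(x)},\qquad x_+=v-\frac{F(v)}{Q'(v)}-\frac{Q''(v)F(v)^2}{2Q'(v)^3}, \tag{1.4}$$
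where $Q$ is the quartic that matches $F(x),F'(x),F'(y),F(z),F(v)$. If $F'$ is only assumed Lipschitz, as in [1], the exact values are $2,3,5,8,13,\dots$

Our theorems give the maximal order for every first stage with fixed nodes, in the sense of Sect. 2. They show that $2/3$ is the first of a sequence of exceptional nodes $2/3,\,1/2,\,2/5,\,1/3,\dots$, each of which gains one order at a different point of the continuation. They also show that, on smooth functions and for every $n\ge1$, the third-order stage of Weerakoon and Fernando [14] is a better beginning than Jarratt's fourth-order stage.

Two ideas in the upper bound come from earlier work. Moving the root away from the zeros of Wronskians before answering a query is due to Colbrook [6]. Building one bad function by corrections that preserve all earlier answers follows [3, 6]. The use of interpolants to exhaust given information goes back to [15]. The new ingredients are the weights (2.1), which measure what a first stage leaves undetermined, their propagation through later evaluations, and a determinant estimate showing that the resulting bound is attained.

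Section 2 contains the convergence analysis and the matching upper bound. Section 3 works out the examples, including all the values quoted above.

## 2 Local convergence for continuations of an opening

We first define the function classes, the methods and some parameters.

Let $s\in[2,\infty]$. For finite $s$, write $s=m+\beta$ with $m$ an integer and $0<\beta\le1$, and put
$$\|g\|_{s,I}=\max_{l\le m}\sup_I|g^{(l)}|+\sup_{t\ne t'\in I}\frac{|g^{(m)}(t)-g^{(m)}(t')|}{|t-t'|^\beta}.$$
The class $\mathcal H^s$ consists of the functions for which this norm is finite on compact subintervals of the domain. Thus $s=2$ means that $F'$ is locally Lipschitz. For $s=\infty$, put $m=\infty$ and $\mathcal H^\infty=C^\infty$.

An **opening** is a finite set $\mathcal O$ of pairs $(k,\theta)$, with $k$ an integer, $0\le k\le m$ and $\theta\in\mathbb R$, that contains $(0,0)$ and $(1,0)$. Its values at $x$ are
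$$F^{(k)}(x+\theta h),\quad (k,\theta)\in\mathcal O,\qquad\text{where } h=-F(x)/F'(x).$$
Jarratt's opening is $\{(0,0),(1,0),(1,\frac23)\}$.

An **$n$-continuation** of $\mathcal O$ takes these values, then at most $n$ further values $F^{(k)}(t)$ with $k\le m$, and returns a number $\Phi_F(x)$. Each further pair $(k,t)$, and the output, may be any deterministic function of $x$ and the values already received. The continuation has **order $p$ on $\mathcal H^s$** if, for every $F\in\mathcal H^s$ with a simple zero $x^*$, there are $C,r>0$ such that $\Phi_F(x)$ is defined and
$$|\Phi_F(x)-x^*|\le C|x-x^*|^p\qquad\text{for }0<|x-x^*|<r.$$

Define
$$K=\{q\in\mathbb R[\tau]:q^{(k)}(\theta)=0\text{ for all }(k,\theta)\in\mathcal O\},\qquad M=\{\mu\in\mathbb Z_{\ge0}:(\mu,1)\notin\mathcal O\}.$$
For $\mu\in M$, Hermite interpolation shows that $K$ contains a polynomial of the form $(\tau-1)^\mu+O((\tau-1)^{\mu+1})$. Fix such a polynomial $q_\mu$ of least degree, and call that degree $d(\mu)$. Since $\tau^2$ divides $q_\mu$, we have $d(\mu)\ge\mu+2$.

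The degrees $d(\mu)$ are distinct. Indeed, if $\mu<\mu'$ and $d(\mu)=d(\mu')$, subtracting a multiple of $q_{\mu'}$ would lower the degree of $q_\mu$. Also, every $q\in K$ is a combination of the $q_\mu$ with $d(\mu)\le\deg q$, as one sees by repeatedly cancelling its lowest Taylor term at $1$.

For $0\le\mu\le m$ define the **weights**
$$w(\mu)=\begin{cases}\mu+\min\{d(\mu),s\},&\mu\in M,\\ 2s,&\mu\notin M.\end{cases} \tag{2.1}$$
They lie in $[2,2s]$. List them with multiplicity as $\lambda_0\le\lambda_1\le\cdots$, discarding infinite weights when $s=\infty$. Finally, set
$$p_j=\begin{cases}\lambda_j-2j+p_0+\dots+p_{j-1},&0\le j\le m,\\ p_{j-1}+\dots+p_{j-m}+\beta p_{j-m-1},&j>m.\end{cases} \tag{2.2}$$
We shall show that $p_n$ is the maximal order of an $n$-continuation of $\mathcal O$ on $\mathcal H^s$.

Put $R=2+\max_{\mathcal O}|\theta|$, $I=[x-R|h|,x+R|h|]$ and $A_j=\sum_{i=0}^j(\lambda_i-2i)$.

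**Lemma 2.1** *Let $s<\infty$, $j\le m$ and $0<|h|\le1$. Suppose that $g_0,\dots,g_j$ satisfy $\|g_i\|_{s,I}\le C_0$ and $g_i^{(k)}(x+\theta h)=0$ for all $(k,\theta)\in\mathcal O$. If $z_0,\dots,z_j\in I$ and $|z_l-x-h|\le C_0h^2$, then*
$$\big|\det(g_i(z_l))_{i,l=0}^j\big|\le C|h|^{A_j}\prod_{i<l}|z_i-z_l|, \tag{2.3}$$
*where $C$ depends only on $\mathcal O$, $s$ and $C_0$.*

*Proof* Let $g$ be one of the $g_i$, let $W(\tau)=g(x+h\tau)$, and let $T$ be the Taylor polynomial of $W$ of degree $m$ at $0$. The coefficient of $\tau^l$ in $T$ is $O(|h|^l)$, and $\|W-T\|_{s,[-R,R]}=O(|h|^s)$.

The $q_\mu$ with $d(\mu)\le m$, together with the monomials of the remaining degrees up to $m$, form a triangular basis of the polynomials of degree at most $m$. Write $T=T_1+T_2$ accordingly, with $T_1\in K$. By triangularity, the coefficient of $q_\mu$ in $T_1$ is $O(|h|^{d(\mu)})$.

The functionals $q\mapsto q^{(k)}(\theta)$ of the opening vanish on $W$ and on $T_1$, so they are $O(|h|^s)$ on $T_2$. The span of the remaining monomials meets $K$ only in $0$. Hence $T_2=O(|h|^s)$, and $W-T_1$ has norm $O(|h|^s)$.

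For $\mu=0,\dots,m$ in turn, subtract from $W-T_1$ a multiple $O(|h|^s)q_\mu$ that removes its $\mu$th derivative at $1$. If $\mu\notin M$, this derivative already vanishes, since the functionals of the opening vanish at every stage. The remainder has norm $O(|h|^s)$, and its derivatives of orders $0,\dots,m$ vanish at $1$. Substituting $\tau=1+h\sigma$ gives
$$g(x+h+h^2\sigma)=\sum_{\mu\in M,\ \mu\le m}|h|^{w(\mu)}c_\mu Q_\mu(\sigma)+|h|^{2s}E(\sigma),\qquad Q_\mu(\sigma)=\frac{q_\mu(1+h\sigma)}{h^\mu}.$$
Here $c_\mu=O(1)$, and $Q_\mu$ and $E$ have bounded derivatives up to order $m$ on the relevant range $|\sigma|\le C_0$. The $Q_\mu$ do not depend on $g$.

Write $z_l=x+h+h^2\sigma_l$ and expand the determinant by linearity in its rows. A term that uses some $Q_\mu$ twice vanishes. Every other term carries a power of $|h|$ with exponent at least $\lambda_0+\dots+\lambda_j$, because no weight exceeds $2s$. The determinant that remains in such a term is $\prod_{i<l}(\sigma_l-\sigma_i)$ times a determinant of bounded divided differences of orders at most $j$. Since $\sigma_l-\sigma_i=(z_l-z_i)/h^2$, we obtain (2.3). □

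We now define the continuation that attains $p_n$. Let $s<\infty$. For $j=0,\dots,n$, consider the functions on $I$ that agree with $F$ in the values of the opening and at $z_0,\dots,z_{j-1}$. By a fixed rule, choose one of them, $G_j$, whose norm $\|\cdot\|_{s,I}$ is at most twice the infimum over all of them. Define $z_j$ and the output by
$$G_j(z_j)=0,\quad z_j\in I,\qquad \Phi_F(x)=z_n. \tag{2.4}$$
The only further values used are $F(z_0),\dots,F(z_{n-1})$.

If $s=\infty$, run (2.4) with a finite integer $s$ that exceeds $\lambda_n$, $n$ and every derivative order in $\mathcal O$. Weights that were at most $\lambda_n$ are then unchanged, and the others remain larger than $\lambda_n$. So $p_0,\dots,p_n$ are unchanged.

**Theorem 2.2** *Let $s\in[2,\infty]$, let $\mathcal O$ be an opening, and let $n\ge0$. Suppose that $F\in\mathcal H^s$ has a simple zero $x^*$. Then there are $C,r>0$ such that method (2.4) is well defined and*
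$$|z_n-x^*|\le C|x-x^*|^{p_n}\le\tfrac12|x-x^*|\qquad\text{for }0<|x-x^*|<r.$$
*In particular, iterates started in this ball remain in it and converge to $x^*$, or reach it in finitely many steps.*

*Proof* We may assume $s<\infty$. Put $e=|x-x^*|$. For small $e$, $|h|$ is comparable to $e$, and $\|G_j\|_{s,I}\le2\|F\|_{s,I}=O(1)$. Since $G_j$ matches $F(x)$ and $F'(x)$, we have $G_j'=F'(x^*)+O(e)$ on $I$ and $G_j(x+h)=O(h^2)$. Hence $G_j$ has exactly one zero in $I$, and $z_j=x+h+O(h^2)$.

Put $e_j=|z_j-x^*|$, which is comparable to $|F(z_j)|$. For $i<j$ we have $G_j(z_i)=F(z_i)$ and $G_j(z_j)=0$, so
$$|z_i-z_j|=O(e_i)\qquad(i<j). \tag{2.5}$$
If some $e_i$ vanishes, then $z_n=x^*$ and we are done. Otherwise the same two identities show that the $z_j$ are distinct.

The functions $g_i=F-G_i$ satisfy the hypotheses of Lemma 2.1. Moreover, $g_i(z_l)=0$ for $l<i$ and $g_i(z_i)=F(z_i)$. The matrix in (2.3) is therefore triangular. For $j\le m$, (2.3) and (2.5) give
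$$e_0e_1\cdots e_j=O\Big(e^{A_j}\prod_{i<j}e_i^{\,j-i}\Big),\qquad\text{that is,}\qquad e_j=O\Big(e^{A_j}\prod_{i<j}e_i^{\,j-1-i}\Big).$$
Summing the first line of (2.2) over $0,\dots,j$ gives $p_j=A_j+\sum_{i<j}(j-1-i)p_i$. The exponents $j-1-i$ are nonnegative, so $e_j=O(e^{p_j})$ for $j\le m$ by induction.

Let $j>m$. Since $g_j$ vanishes at $z_{j-m-1},\dots,z_{j-1}$, its $m$th derivative has a zero in their convex hull. By (2.5), it is therefore $O(e_{j-m-1}^\beta)$ on the convex hull of $z_{j-m-1},\dots,z_j$. The interpolation error formula at the nodes $z_{j-m},\dots,z_{j-1}$ gives
$$F(z_j)=g_j(z_j)=O\big(e_{j-m-1}^\beta\,e_{j-m}\cdots e_{j-1}\big).$$
By the second line of (2.2), $e_j=O(e^{p_j})$ again. Since $p_n\ge2$, we finish by taking $r$ small. □

For the converse we need to track the perturbations that a method has not yet detected. Let $X$ be a normed space of smooth functions on $\mathbb R$. Subspaces, points and functions below depend on a parameter $\varepsilon$, which tends to $0^+$ along a sequence. We pass to subsequences freely. Exponents are constants.

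Let $V\subseteq X$ be a subspace, $c\in\mathbb R$, $\pi>0$ and $\rho=\varepsilon^\pi$. We say that $(V,c,\pi)$ **admits the list** $(a_0,\dots,a_J)$ if $a_j+j\pi$ is nondecreasing in $j$ and there are $u_j\in V$ with $\|u_j\|=O(1)$ and
$$\varepsilon^{-a_j}\rho^{-j}u_j(c+\rho\sigma)\to\sigma^j\qquad(0\le j\le J), \tag{2.6}$$
uniformly on $[-1,1]$ together with all derivatives.

We shall twice use the following consequence of Taylor's formula. Suppose that each derivative of $v$ is bounded, uniformly in $\varepsilon$, on a neighbourhood of $\sigma_0$ of fixed size. Suppose also that
$$v^{(l)}(\sigma_0)=0\quad(l<j),\qquad v^{(j)}(\sigma_0)=j!. \tag{2.7}$$
If $\eta\to0^+$, then $\eta^{-j}v(\sigma_0+\eta\sigma)\to\sigma^j$ in the sense of (2.6).

**Lemma 2.3** *Suppose that $(V,c,\pi)$ admits $(a_0,\dots,a_J)$ with $J\ge1$. Let $L$ be a linear functional, possibly depending on $\varepsilon$, and let $\pi'>\pi$. Then along a subsequence, for all but finitely many $\sigma_0\in(-1,1)$, the triple $(V\cap\ker L,\ c+\rho\sigma_0,\ \pi')$ admits $(a_1+\pi,\dots,a_J+\pi)$.*

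*Proof* Put $U_i=\varepsilon^{-a_i}\rho^{-i}u_i$ and fix $j<J$. The vector $(LU_0,\dots,LU_{j+1})$ is a multiple of a unit vector $\ell_\varepsilon$, and we may assume $\ell_\varepsilon\to\ell$. Regard $\ell$ as the nonzero functional $\sigma^i\mapsto\ell_i$ on polynomials of degree at most $j+1$. Then $\ell((\sigma-\sigma_0)^{j+1})$ is a nonzero polynomial in $\sigma_0$. Exclude its zeros.

We seek $\gamma\in\mathbb R^{j+2}$ such that $\ell_\varepsilon\cdot\gamma=0$ and $v(\sigma)=\sum_i\gamma_iU_i(c+\rho\sigma)$ satisfies (2.7). This is a square linear system. A solution of the limiting homogeneous system is a multiple of $(\sigma-\sigma_0)^{j+1}$ annihilated by $\ell$, so it is zero. Hence for small $\varepsilon$ the system has a solution $\gamma=O(1)$.

The function $\tilde u_j=\varepsilon^{a_{j+1}}\rho^{j+1}\sum_i\gamma_iU_i$ lies in $V\cap\ker L$. Its norm is $O(1)$ because $a_i+i\pi$ is nondecreasing. With $\rho'=\varepsilon^{\pi'}$ and $\eta=\rho'/\rho$, we get
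$$\tilde u_j(c+\rho\sigma_0+\rho'\sigma)=\varepsilon^{a_{j+1}+\pi}(\rho')^j\big(\sigma^j+o(1)\big)$$
in the sense of (2.6). Finally, $a_{j+1}+\pi+j\pi'=a_{j+1}+(j+1)\pi+j(\pi'-\pi)$ is nondecreasing in $j$. □

**Theorem 2.4** *Let $s\in[2,\infty]$, let $\mathcal O$ be an opening, let $n\ge0$, and let $p>p_n$. Then no $n$-continuation of $\mathcal O$ has order $p$ on $\mathcal H^s$. For each continuation, the order estimate fails for a single function $F\in\mathcal H^s$ on $\mathbb R$ with $2\le F'\le6$. If $s=\infty$, this function can be taken entire.*

*Proof* Extend the rules arbitrarily where they are undefined, and pad short runs with repeated evaluations. This preserves any order estimate. Fix $p'$ with $p_n<p'<p$.

For finite $s$, our perturbations are smooth compactly supported functions with the norm $\|\cdot\|_{s,\mathbb R}$. For $s=\infty$, they are real polynomials times $\exp(-t^2)$, and the norm is the $C^2(\mathbb R)$ norm plus the supremum on a fixed complex disc. In both cases the norm bounds $|u|$, $|u'|$ and $|u''|$ on $\mathbb R$.

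Let $f$ be smooth with $2\le f'\le6$, with zero $\alpha$, and with $f''(\alpha)\ne0$. Let $Z$ be a finite set of pairs $(k,t)$ with $t\ne\alpha$. Let $X$ be the space of perturbations with $u^{(k)}(t)=0$ for all $(k,t)\in Z$. Steps 1–3 prove the following claim.

*Claim.* Along some sequence $\varepsilon\to0^+$, with $x=\alpha+\varepsilon$, there are $u\in X$ with $\|u\|\to0$ such that the zero $\alpha'$ of $f+u$ satisfies
$$\alpha'-\alpha=o(\varepsilon^2),\qquad |\Phi_{f+u}(x)-\alpha'|\ge\varepsilon^{p'}, \tag{2.8}$$
and $\alpha'$ is not an evaluation point of this run.

*Step 1: perturbations that the opening does not detect.* We have $h=-f(x)/f'(x)\sim-\varepsilon$. The error formula for Newton's method gives
$$\alpha=x+h+h^2\sigma_\varepsilon,\qquad \sigma_\varepsilon\to\sigma_*=-\frac{f''(\alpha)}{2f'(\alpha)}\ne0.$$
Let $V_0$ consist of the $u\in X$ with $u^{(k)}(x+\theta h)=0$ for all $(k,\theta)\in\mathcal O$. Adding such a $u$ to $f$ changes neither $h$ nor the values of the opening. For each $\mu\le m$ of finite weight, we construct $\varphi_\mu\in V_0$ with $\|\varphi_\mu\|=O(1)$ and
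$$|h|^{-w(\mu)}\varphi_\mu(x+h+h^2\sigma)\to\pm\sigma^\mu \tag{2.9}$$
near $\sigma_*$, together with all derivatives. Write $\tau=(t-x)/h$ and $\sigma=(t-x-h)/h^2$.

Suppose first that $s<\infty$. If $\psi$ is smooth and compactly supported, then $|\eta|^s\psi((t-c)/\eta)$ has bounded norm for $0<|\eta|\le1$. The following functions therefore work, with fixed smooth compactly supported cutoffs $\chi$.

- If $\mu\in M$ and $d(\mu)\le s$, take $|h|^{d(\mu)}q_\mu(\tau)\chi(t)$, where $\chi=1$ near $\alpha$ and $\chi=0$ near the points of $Z$.
- If $\mu\in M$ and $d(\mu)>s$, take $|h|^sq_\mu(\tau)\chi(\tau)$, where $\chi=1$ on $[-R,R]$.
- If $\mu\notin M$, take $|h|^{2s}\sigma^\mu\chi(\sigma)$, where $\chi=1$ near $\sigma_*$ and $\chi=0$ near $0$.

Now let $s=\infty$, so that $\mu\in M$. Choose $N\ge d(\mu)$ such that the functionals of the opening are independent on the space $\mathcal P_N$ of polynomials of degree at most $N$. Hermite interpolation gives a fixed linear map $S:\mathcal P_N\to X$ with $SP-P=O((t-\alpha)^{2N})$ at $\alpha$. Put $S_hq=S[q((t-x)/h)]$. For bounded $q\in\mathcal P_N$,
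$$\|S_hq\|=O(\varepsilon^{-\deg q}),\qquad (S_hq)(x+h\tau)=q(\tau)+O(\varepsilon^N),$$
and the second estimate holds with all derivatives on $[-R,R]$. By the independence of the functionals, there is $\tilde q\in\mathcal P_N$ with $\tilde q=O(\varepsilon^N)$ and $S_h(q_\mu+\tilde q)\in V_0$. Since $N>\mu$, the function $\varphi_\mu=|h|^{d(\mu)}S_h(q_\mu+\tilde q)$ has the required properties.

*Step 2: the initial lists.* Let $j\le\min\{m,n\}$, and take distinct $\mu_0,\dots,\mu_j$ with $w(\mu_i)=\lambda_i$. The Wronskian of distinct monomials does not vanish at $\sigma_*\ne0$. By (2.9), some combination
$$v=\sum_{i\le j}\gamma_i|h|^{-\lambda_i}\varphi_{\mu_i},\qquad\gamma_i=O(1),$$
satisfies (2.7) at $\sigma_\varepsilon$ as a function of $\sigma$. Its norm is $O(\varepsilon^{-\lambda_j})$. Put $u_j=\varepsilon^{\lambda_j-2j}h^{2j}v$ and rescale with $\eta=\varepsilon^\pi/h^2$. This shows that, for every $\pi>2$,
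$$(V_0,\alpha,\pi)\ \text{ admits }\ (\lambda_j-2j)_{0\le j\le\min\{m,n\}}. \tag{2.10}$$

For finite $s$ there is a second source of lists. Suppose that $c\to\alpha$, and that $V\subseteq X$ is defined by the vanishing of finitely many evaluations at points $t$ with $|t-c|/\varepsilon^\pi\to\infty$. Let $\rho=\varepsilon^\pi$ and $\sigma=(t-c)/\rho$, and let $\chi$ be a cutoff equal to $1$ on $[-1,1]$. The functions $\rho^s\sigma^j\chi(\sigma)$ show that
$$(V,c,\pi)\ \text{ admits }\ \big((s-j)\pi\big)_{0\le j\le m+1}. \tag{2.11}$$

*Step 3: the further evaluations.* Define $\pi_0,\dots,\pi_n$ by the recursion (2.2), with a constant $\delta>0$ added to each right-hand side. Take $\delta$ so small that $\pi_n<p'$. We have $2<\pi_0<\dots<\pi_n$. Indeed, for $1\le j\le m$,
$$\pi_j-\pi_{j-1}=\lambda_j-\lambda_{j-1}+\pi_{j-1}-2>0,$$
and the case $j>m$ is immediate. Put $\rho_j=\varepsilon^{\pi_j}$.

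We construct $f_j\in f+V_0$ with zero $c_j$ and $\|f_j-f\|\to0$, starting from $f_0=f$ and $c_0=\alpha$. Let $V_j\subseteq V_0$ be the common kernel of the first $j$ further evaluations of the run on $f_j$. We maintain two properties.

(a) Every point $t$ used by the opening or by these $j$ evaluations satisfies $|t-c_j|/\rho_j\to\infty$.

(b) $(V_j,c_j,\pi_j)$ admits every list introduced so far, as transformed by Lemma 2.3 at the intervening stages. Exhausted lists are dropped.

We introduce the list (2.10) at stage $0$. If $s<\infty$, we also introduce the list (2.11) at every stage, as (a) permits. Property (a) holds at stage $0$ because $\sigma_*\ne0$ and $\pi_0>2$.

At stage $j$, one of the lists begins with $\pi_j-\delta$. If $j\le m$, it is the descendant of (2.10), whose first entry is $\lambda_j-2j+\pi_0+\dots+\pi_{j-1}$. If $j>m$, it is the descendant of the list (2.11) introduced at stage $j-m-1$, whose first entry is
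$$(s-m-1)\pi_{j-m-1}+\pi_{j-m-1}+\dots+\pi_{j-1}.$$
Let $u_0\in V_j$ be the function belonging to this first entry. For $\sigma_0\in(-1,1)$ put
$$c_{j+1}=c_j+\rho_j\sigma_0,\qquad f_{j+1}=f_j-\frac{f_j(c_{j+1})}{u_0(c_{j+1})}\,u_0. \tag{2.12}$$
The quotient is $O(\rho_j/\varepsilon^{\pi_j-\delta})=O(\varepsilon^\delta)$, so $f_{j+1}$ is increasing and has the zero $c_{j+1}$. Since $f_{j+1}-f_j\in V_j$, the values received so far are unchanged. Hence the next decision of the method does not depend on $\sigma_0$.

If $j<n$, that decision is an evaluation $L$ at some point $t$. Pass to a subsequence on which $(t-c_j)/\rho_j$ converges in $[-\infty,\infty]$. Apply Lemma 2.3 with $\pi'=\pi_{j+1}$ to each list of length at least two. Choose $\sigma_0$ different from this limit and from the finitely many excluded values. Then (a) and (b) hold at stage $j+1$.

If $j=n$, the decision is the output. Choose $\sigma_0=\pm\frac12$ in (2.12) so that $c_{n+1}$ is at distance at least $\rho_n/2$ from it. Put $u=f_{n+1}-f$ and $\alpha'=c_{n+1}$. Then $\alpha'-\alpha=O(\rho_0)$, and $\rho_n/2\ge\varepsilon^{p'}$ for small $\varepsilon$. By (a), $\alpha'$ is not an evaluation point. This proves the claim.

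*Step 4: a single function.* Start with $F_0(t)=4t+\cos t-1$ and $b_1=\frac18$. A smooth function within $\frac14$ of $F_0$ in $C^2(\mathbb R)$ has derivative in $[2,6]$ and a nonzero second derivative at its zero.

At stage $\nu\ge1$, apply the claim to $f=F_{\nu-1}$, with $Z$ consisting of all evaluations in the earlier runs. If $s=\infty$, use the disc $|t|\le\nu$ in the norm. Choose $\varepsilon_\nu<2^{-\nu}$ so small that $\|u\|\le b_\nu$, and that the zero $\alpha_\nu$ of $F_\nu=F_{\nu-1}+u$ avoids the points of $Z$ and lies within $\varepsilon_\nu^2$ of the previous zero. Call the starting point $x_\nu$, and put $b_{\nu+1}=\frac12\min\{b_\nu,\varepsilon_\nu^{p'}\}$.

The $F_\nu$ converge to a function $F\in\mathcal H^s$ with $2\le F'\le6$, which is entire if $s=\infty$. Every later correction preserves the values of run $\nu$, so $\Phi_F(x_\nu)=\Phi_{F_\nu}(x_\nu)$. Also $|F-F_\nu|\le2b_{\nu+1}$, so the zero $x^*$ of $F$ satisfies $|x^*-\alpha_\nu|\le\frac12\varepsilon_\nu^{p'}$. By (2.8),
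$$|\Phi_F(x_\nu)-x^*|\ge\tfrac12\varepsilon_\nu^{p'},\qquad |x_\nu-x^*|\sim\varepsilon_\nu.$$
Since $p>p'$, the estimate of order $p$ fails. □

**Remark 2.5**

1. By Theorems 2.2 and 2.4, $p_n$ is the exact maximal order. Method (2.4) uses no derivatives after the opening, so further derivative evaluations never give a higher order than the same number of function values.

2. Let $s=2$, and suppose that no pair of $\mathcal O$ has $\theta=1$. The weights are then $2$ and $3$, and the orders are $2,3,5,8,\dots$, exactly as for the opening $\{(0,0),(1,0)\}$. So when $F'$ is only Lipschitz, the other values of such an opening add nothing to the guaranteed order.

3. The theorems count evaluations only. Method (2.4) is not designed to save arithmetic, and we do not compute $C$ or $r$. The openings have constant $\theta$, so first stages whose relative nodes depend on the data are not covered.

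## 3 Examples

The entries in the tables below are exact values of (2.2).

**Example 3.1** Let $\mathcal O=\{(0,0),(1,0),(1,\theta)\}$ with $\theta\ne0$, and let $s=\infty$. We show that the maximal order is as follows.

- If $\theta=1$, then $p_0=3$ and $p_n=7\cdot2^{n-1}$ for $n\ge1$.
- If $\theta=2/(k+2)$ for an integer $k\ge1$, then
$$p_n=3\cdot2^n+\begin{cases}1,&n=k-1,\\ 2^{n-k-1},&n>k,\\ 0,&\text{otherwise.}\end{cases}$$
- For every other $\theta$, $p_n=3\cdot2^n$.

Put $\omega_l(\tau)=\tau^2(\tau-1)^l$. The candidates for $q_\mu$ are the sums $\omega_\mu+\sum_{l>\mu}c_l\omega_l$ whose derivative vanishes at $\theta$. Hence $d(\mu)=\mu+2$ if $\omega_\mu'(\theta)=0$. Otherwise $d(\mu)=l+2$, where $l$ is the least index above $\mu$ with $\omega_l'(\theta)\ne0$.

For $\theta\ne1$ we have
$$\omega_l'(\theta)=\theta(\theta-1)^{l-1}\big((l+2)\theta-2\big).$$
If this never vanishes, then $d(\mu)=\mu+3$ and $\lambda_j-2j=3$ for all $j$. If $\theta=2/(k+2)$, the only changes are $d(k-1)=k+3$ and $d(k)=k+2$. Then $\lambda_{k-1}=\lambda_k=2k+2$, so $\lambda_j-2j$ equals $4$ at $j=k-1$ and $2$ at $j=k$.

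For $\theta=1$ we have $d(0)=3$, $1\notin M$, and $d(\mu)=\mu+2$ for $\mu\ge2$. So $\lambda_0=3$ and $\lambda_j-2j=4$ for $j\ge1$. In each case, (2.2) gives the stated formula.

**Table 1** Maximal order on $C^\infty$ with $n+3$ evaluations in all

| $\theta$ | $n=0$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|---|
| $2/3$ (Jarratt [8]) | 4 | 6 | 13 | 26 | 52 |
| $1/2$ (midpoint [7]) | 3 | 7 | 12 | 25 | 50 |
| $2/5$ | 3 | 6 | 13 | 24 | 49 |
| $1/3$ | 3 | 6 | 12 | 25 | 48 |
| $1$ (trapezoid [14]) | 3 | 7 | 14 | 28 | 56 |
| not exceptional | 3 | 6 | 12 | 24 | 48 |
| general bound [6] | 4 | 8 | 16 | 32 | 64 |

Thus $2/3$ is the best node only for $n=0$. For $n=1$ the best nodes are $1/2$ and $1$, and for $n\ge2$ the unique best node is $1$. No fixed node reaches the Kung–Traub order when $n\ge1$.

**Example 3.2** For Jarratt's opening we found $d(0)=4$, $d(1)=3$ and $d(\mu)=\mu+3$ for $\mu\ge2$. Table 2 shows how the maximal order depends on the smoothness.

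**Table 2** Maximal order of continuations of Jarratt's opening on $\mathcal H^s$

| $s$ | weights | $n=0$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|---|---|
| 2 | 2, 3 | 2 | 3 | 5 | 8 | 13 |
| 3 | 3, 4, 5 | 3 | 5 | 9 | 17 | 31 |
| 4 | 4, 4, 6, 7 | 4 | 6 | 12 | 23 | 45 |
| 5 | 4, 4, 7, 8, 9 | 4 | 6 | 13 | 25 | 49 |
| $\infty$ | 4, 4, 7, 9, 11, … | 4 | 6 | 13 | 26 | 52 |

**Example 3.3** We verify directly that method (1.2), (1.4) has order thirteen on $C^\infty$. If $F(z)=0$, the method stops at $z$.

Put $e=|x-x^*|$. We have $z-x^*=O(e^4)$ by [8]. Since $y-x^*=\frac13(x-x^*)+O(e^2)$, we also have $3F'(y)-F'(x)=2F'(x^*)+O(e^2)$. Hence $v-x^*=O(e^6)$, as in the methods of [5, 10, 13].

Let $H$ be the cubic that interpolates $F$ at $x,x,z,v$, and let $\omega(t)=(t-x)^2(t-z)(t-v)$. Then $\omega'(y)=-\frac4{27}h^3(1+O(e))\ne0$, and
$$Q=H+\gamma\omega,\qquad\gamma=\frac{F'(y)-H'(y)}{\omega'(y)}.$$
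Write $F-H=g\omega$, where $g(t)=F[x,x,z,v,t]$ and its derivative are bounded. Since $\omega(y)=O(e^4)$,
$$\gamma=g(y)+g'(y)\frac{\omega(y)}{\omega'(y)}=g(x^*)+O(e).$$
So $Q$ has bounded coefficients, and
$$Q(x^*)=(\gamma-g(x^*))\,\omega(x^*)=O(e\cdot e^2\cdot e^4\cdot e^6)=O(e^{13}).$$
As $Q'(x^*)=F'(x^*)+O(e)$, the quartic $Q$ has a simple zero within $O(e^{13})$ of $x^*$. The last substep of (1.4) is one step of Chebyshev's third-order method for $Q$ from $v$, so it finds that zero with error $O(e^{18})$. Therefore $x_+-x^*=O(e^{13})$.

**Example 3.4** Method (1.3) also uses $F(y)$, so it is a $1$-continuation of the opening $\{(0,0),(1,0),(0,\frac23),(1,\frac23)\}$. Here $K=\tau^2(\tau-\frac23)^2\mathbb R[\tau]$ and $d(\mu)=\mu+4$, so
$$p_1=\min\{4,s\}+\min\{5,s\}-1.$$
A $1$-continuation of this opening can therefore have order eight exactly when $s\ge5$. When $F'$ is only Lipschitz, none has order above three.

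Method (1.3) itself does not have order eight. We take $z$ as in (1.2), which is the form of the second substep used in the proof in [1]. For $F(t)=t+t^4$ and $x^*=0$, one finds
$$z=\tfrac19x^4+O(x^5),\qquad A=F'(z)-(z-x)^2(z-y)=1+\tfrac13x^3+O(x^4),$$
and hence $x_+=\frac1{27}x^7+O(x^8)$. Method (1.4) reaches order thirteen at the same cost of three values of $F$ and two of $F'$.

## 4 Conclusion

For simple zeros of real functions, we determined the maximal order of deterministic methods without memory that begin with a prescribed fixed-node opening. The result holds for every number of further evaluations and every smoothness $s\ge2$. The order is given by (2.1) and (2.2), and it is attained by evaluating $F$ at the zeros of successive interpolants. For Jarratt's opening on smooth functions, one further evaluation gives at most order six. With two or more, the maximal order is exactly $13/16$ of the Kung–Traub bound.
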